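# CONVERGENCE AND DIVERGENCE OF THE ITERATES OF PATH FOLLOWING ALGORITHMS FOR SEMIDEFINITE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

The largest step infeasible path following algorithm is studied for solvable monotone semidefinite linear complementarity problems, with the Nesterov–Todd or HKM directions and a lower bound $\sigma\ge0$ on the centering parameter. The neighborhood of the central path has a fixed small radius that depends neither on the data nor on the dimension. The iterates are shown to converge on every problem that has *no* strictly complementary solution. On problems that have one, they converge if $\sigma>3-2\sqrt2$ and the radius is small compared with the difference. This constant cannot be lowered. A strictly feasible and strictly complementary semidefinite program of order six is given on which, for every smaller $\sigma$ and every sufficiently small radius, the iterates rotate forever from an open set of feasible starting points. The convergence proof uses a gap theorem: the limiting scaled curvature of the central path is zero under strict complementarity and exceeds $1/25$ otherwise.

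*AMS subject classification.* Primary: 90C22, 90C51; Secondary: 90C33.
*Key words.* Semidefinite programming, infeasible central path, largest step algorithm, convergence of iterates, strict complementarity.

## 1. Introduction.

We are concerned with the points generated by primal-dual path following methods for the monotone semidefinite linear complementarity problem

$$XS=0,\qquad Q(X)+R(S)=b,\qquad X,S\succeq0. \tag{1.1}$$

Here $X,S,b$ belong to the space $\mathbb S$ of real symmetric $n\times n$ matrices with a prescribed block diagonal structure, and $Q,R$ are linear operators on $\mathbb S$ such that

$$Q(U)+R(V)=0\quad\text{implies}\quad\langle U,V\rangle\ge0. \tag{1.2}$$

With blocks of size one this is the horizontal linear complementarity problem (LCP). When $Q$ and $R$ are the projections onto a subspace and its orthogonal complement, (1.1) is the optimality system of a semidefinite program (SDP). A solution is *maximally complementary* if $X+S$ has the largest possible rank, and *strictly complementary* if $X+S\succ0$.

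Complexity theory shows that every accumulation point of a path following method is a solution. It does not show that there is only one accumulation point. For linear programs and LCPs this question was treated by Gonzaga and Tapia (1997), Bonnans and Gonzaga (1996), and Bonnans and Potra (1997). The last paper proves that the largest step algorithm of McShane (1994) and Gonzaga (1997) has convergent iterates and a superlinearly convergent gap, from feasible or infeasible starting points, provided that a strictly complementary solution exists.

Less is known for matrices. The central path converges (Halická, de Klerk and Roos 2002), and so do iterates kept in neighborhoods whose radius tends to zero, as in Luo, Sturm and Zhang (1998). Kojima, Shida and Shindoh (1998) and Sim and Zhao (2007) exhibit the difficulties that arise away from the path. Preiß and Stoer (2004) prove that certain weighted paths are analytic at the solution under strict complementarity. Without that assumption, Basu and Mohammad-Nezhad (2023) study Puiseux expansions of the path, and Mohammad-Nezhad, Sampourmahani and Terlaky (2026) obtain superlinear convergence of the gap for a higher order method under a regularity condition. For the usual directions and a neighborhood of fixed radius, we know of no earlier theorem giving convergence of the iterates on all solvable problems, and of no example of divergence.

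We give both. In §2 we state a generic algorithm, working in a neighborhood of radius $\alpha$, and its special case LS($\sigma$), which takes the largest step subject to $\tau_{k+1}\ge\sigma\tau_k$, where $\tau$ is the path parameter. Thus LS(0) is the largest step algorithm, and $\sigma$ close to one gives the short step algorithm. The direction is the Nesterov–Todd (NT), HKM or dual HKM direction. In §3 we estimate one step and recover the usual complexity bounds. Put

$$\gamma_*=3-2\sqrt2=0.1715\ldots$$

In §4 we prove that there is an absolute constant $\alpha_0>0$ for which the following holds on every solvable problem.

* If there is no strictly complementary solution and $\alpha\le\alpha_0$, the iterates of LS($\sigma$) converge for every $\sigma\in[0,1)$.
* If there is a strictly complementary solution, $\sigma>\gamma_*$ and $\alpha\le\alpha_0(\sigma-\gamma_*)$, they converge to the end point of the infeasible central path.

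In §5 we give a strictly complementary SDP on which LS($\sigma$) diverges from an open set of feasible starting points, for every $\sigma<\gamma_*$ and all small $\alpha$. The role of strict complementarity is therefore reversed. It is the hypothesis of the theorem of Bonnans and Potra, whereas for matrices and small $\alpha$ it is the only case in which the largest step algorithm can diverge.

**Conventions.** We write $\operatorname{sym}M=(M+M^T)/2$ and $\langle U,V\rangle=\operatorname{tr}U^TV$. The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. Pairs of matrices carry the Euclidean norm, and $e=(I,I)$. Constants in $O(\cdot)$ are absolute; in particular they do not depend on $n$. In §§3–4 we assume that $\alpha$ is below a sufficiently small absolute constant.

A subspace $\mathcal M\subset\mathbb S\times\mathbb S$ is called *monotone* if $\dim\mathcal M=\dim\mathbb S$ and $\langle U,V\rangle\ge0$ on $\mathcal M$. In that case

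$$\|(U,V)\|\le\|U+V\|\quad\text{for }(U,V)\in\mathcal M, \tag{1.3}$$

so $(U,V)\mapsto U+V$ is a bijection from $\mathcal M$ to $\mathbb S$. By (1.2), the kernel $\mathcal L$ of $(U,V)\mapsto Q(U)+R(V)$ is monotone.

We use two standard facts (van den Dries 1998; Bochnak, Coste and Roy 1998). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function $f$ of $\tau>0$ is given by a convergent Puiseux series for small $\tau$; if it is bounded, then it has a limit and $\tau f'(\tau)\to0$ as $\tau\to0$.

## 2. A generic algorithm and its largest step version.

From now on (1.1) is assumed to have a solution. Given $X^0,S^0\succ0$ and $\tau_0>0$, let $a=(b-Q(X^0)-R(S^0))/\tau_0$. The infeasible central path consists of the positive definite solutions $(X_\tau,S_\tau)$ of

$$XS=\tau I,\qquad Q(X)+R(S)=b-\tau a,\qquad0<\tau\le\tau_0. \tag{2.1}$$

Proximity to it is measured by

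$$\delta(X,S,\tau)=\|X^{1/2}SX^{1/2}/\tau-I\|=\big[\operatorname{tr}(XS/\tau-I)^2\big]^{1/2}.$$

For $0<\alpha\le1/4$, the neighborhood $\mathcal N_\alpha$ consists of the triplets with $X,S\succ0$ and $0<\tau\le\tau_0$ that satisfy the linear equation in (2.1) and $\delta\le\alpha$.

Fix $t\in\{0,\frac12,1\}$ and put $W=S^{-1/2}(S^{1/2}XS^{1/2})^tS^{-1/2}$. The full Newton step with centering parameter $\gamma\in[0,1]$ leads to the solution $(X^+(\gamma),S^+(\gamma))$ of

$$\operatorname{sym}\big[(X^+S+XS^+-XS-\gamma\tau I)W\big]=0,\qquad Q(X^+)+R(S^+)=b-\gamma\tau a. \tag{2.2}$$

This is the symmetrization of Monteiro and Zhang (1998). The value $t=0$ gives the HKM direction (Helmberg, Rendl, Vanderbei and Wolkowicz 1996; Kojima, Shindoh and Hara 1997; Monteiro 1997), $t=1$ gives its dual, and $t=\frac12$ gives the direction of Nesterov and Todd (1998). The solution is affine in $\gamma$.

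ALGORITHM 2.1. Data: $\alpha$, $(X^0,S^0,\tau_0)\in\mathcal N_\alpha$. Set $k:=0$.

REPEAT

1. Solve (2.2) at $(X^k,S^k,\tau_k)$.
2. Let $\bar\gamma_k$ be the least number in $[0,1]$ such that $(X^+(\gamma),S^+(\gamma),\gamma\tau_k)\in\mathcal N_\alpha$ for all $\gamma\in(\bar\gamma_k,1]$.
3. Choose $\gamma_k\in[\bar\gamma_k,1]$ and set $(X^{k+1},S^{k+1},\tau_{k+1}):=(X^+(\gamma_k),S^+(\gamma_k),\gamma_k\tau_k)$.
4. Stop if $\gamma_k=0$; otherwise set $k:=k+1$.

For $\sigma\in[0,1)$, **Algorithm LS($\sigma$)** is the choice $\gamma_k=\max\{\sigma,\bar\gamma_k\}$.

If $\gamma_k>0$, the new triplet is in $\mathcal N_\alpha$ by continuity. If $\gamma_k=0$, the new point is a strictly complementary solution. Indeed, $\det X^+(\gamma)\det S^+(\gamma)$ then has exact order $\gamma^n$ as $\gamma\to0$, so the nullities of $X^+(0)$ and $S^+(0)$ add up to $n$.

The following facts are essentially known. The estimate follows Theorem 2.1 of Bonnans and Potra (1997), and the use of semialgebraicity follows Halická, de Klerk and Roos (2002).

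PROPOSITION 2.2. *The path (2.1) exists, is analytic and semialgebraic, and converges as $\tau\to0$ to a maximally complementary solution $(X^*,S^*)$. For any solution $(\bar X,\bar S)$,*

$$\langle X_\tau,S^0\rangle+\langle X^0,S_\tau\rangle\le\zeta:=n\tau_0+\langle X^0,S^0\rangle+\langle X^0,\bar S\rangle+\langle\bar X,S^0\rangle. \tag{2.3}$$

PROOF. Let $\theta=\tau/\tau_0$. The positive definite pair $\theta(X^0,S^0)+(1-\theta)(\bar X,\bar S)$ satisfies the linear equation in (2.1). By Kojima, Shindoh and Hara (1997), a translate of a monotone subspace that contains a positive definite pair contains exactly one such pair with $XS=\tau I$. (Several blocks reduce to one by leaving the entries of $X$ outside the blocks free and setting those of $S$ to zero.) The path is semialgebraic by its definition. It is analytic by the implicit function theorem applied to $X=\tau S^{-1}$ and the linear equation, the Jacobian being nonsingular by (1.2).

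Applying (1.2) to the difference of $(X_\tau,S_\tau)$ and the above pair gives

$$\theta\big(\langle X_\tau,S^0\rangle+\langle X^0,S_\tau\rangle\big)+(1-\theta)\big(\langle X_\tau,\bar S\rangle+\langle\bar X,S_\tau\rangle\big)\le\theta\zeta .$$

This proves (2.3). Hence the path is bounded and has a limit, which solves (1.1). For $\theta\le\frac12$ we also get $\langle\bar X,X_\tau^{-1}\rangle\le2\zeta/\tau_0$, so that $\bar X\preceq(2\zeta/\tau_0)X^*$. The same holds for $\bar S$ and $S^*$. □

## 3. The scaled Newton step.

Choose semialgebraically a decomposition $X_\tau=\Theta_\tau\Lambda_\tau\Theta_\tau^T$, with $\Theta_\tau$ orthogonal and block diagonal and $\Lambda_\tau$ diagonal. Put $P_\tau=\Theta_\tau\Lambda_\tau^{1/2}$ and

$$\mathcal P_\tau(X,S)=\big(P_\tau^{-1}XP_\tau^{-T},\;P_\tau^TSP_\tau/\tau\big),\qquad\mathcal L_\tau=\mathcal P_\tau\mathcal L.$$

The subspace $\mathcal L_\tau$ is monotone and $\mathcal P_\tau(X_\tau,S_\tau)=e$. Differentiating $X_\tau S_\tau=\tau I$ shows that

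$$\mathcal P_\tau(\tau X'_\tau,\tau S'_\tau)=(K_\tau,I-K_\tau)$$

for some $K_\tau\in\mathbb S$. We call $c(\tau)=\|K_\tau-K_\tau^2\|$ the *curvature* of the path. Its square root is the matrix analogue of the integrand of Sonnevend, Stoer and Zhao (1991).

LEMMA 3.1. *If $(X,S,\tau)\in\mathcal N_\alpha$, then $z=\mathcal P_\tau(X,S)-e$ belongs to $\mathcal L_\tau$ and $\|z\|\le2\alpha$.*

PROOF. The first claim is clear. Let $z=(\xi,\eta)$ and $\psi(M)=\operatorname{tr}M-\log\det M-n$. Since $\langle\xi,\eta\rangle\ge0$, the elementary bounds for $x-\log(1+x)$ give

$$\frac{\|z\|^2}{2(1+\|z\|)}\le\psi(I+\xi)+\psi(I+\eta)\le\psi\big((I+\xi)(I+\eta)\big)\le\frac{\alpha^2}{2(1-\alpha)}.$$

For $\alpha\le1/4$ this implies $\|z\|\le2\alpha$. □

The scaling replaces $W$ by a multiple of $P_\tau^{-1}WP_\tau^{-T}$. It therefore preserves $\delta$ and the first equation of (2.2), with $\tau$ replaced by 1. Put $h=1-\gamma$ and $K=K_\tau$. The second equation of (2.2) says that the scaled new point is

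$$(I-hK+u,\;I-h(I-K)+v),\qquad y=(u,v)\in\mathcal L_\tau. \tag{3.1}$$

The first equation becomes

$$\mathcal T_zy=\operatorname{sym}\big[\big(\xi\eta+hK\eta+h\xi(I-K)\big)W\big], \tag{3.2}$$

where $W$ is evaluated at $(I+\xi,I+\eta)$ and

$$\mathcal T_z(u,v)=\operatorname{sym}\big[\big(u(I+\eta)+(I+\xi)v\big)W\big].$$

The product of the matrices (3.1) is $\gamma I+\Delta$, with

$$\Delta=h^2(K-K^2)+u\big(I-h(I-K)\big)+(I-hK)v+uv.$$

Thus the new proximity is at most $\alpha$ if and only if $\phi(z,h):=\operatorname{tr}\Delta^2-\alpha^2(1-h)^2\le0$.

LEMMA 3.2. *Let $\mathcal M$ be a monotone subspace, $K\in\mathbb S$ and $\|z\|\le2\alpha$. Put*

$$c=\|K-K^2\|,\qquad\bar c=\max\{c,1/25\},\qquad\hat h=\sqrt{\alpha/\bar c}.$$

(i) *We have $\|y\|\le2\|\mathcal T_zy\|$ on $\mathcal M$, and (3.2) has a unique solution $y(z,h)\in\mathcal M$.*

(ii) *For $0\le h\le2\hat h$ the matrices (3.1) are positive definite, and*

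$$y=O(\alpha^{3/2}),\qquad D_zy=O(\sqrt\alpha),\qquad\partial_hy=O(\alpha\sqrt{\bar c}).$$

(iii) *We have $\phi<0$ for $0\le h\le\hat h/2$. If $c>1/25$, then $\phi(z,\cdot)$ has exactly one zero $\bar h(z)$ in $[0,2\hat h]$ and changes sign there. This zero is continuous in $(\mathcal M,K,z)$, and*

$$\bar h=\hat h\,(1+O(\sqrt\alpha)),\qquad D_z\bar h=O(1/\sqrt c).$$

PROOF. Every eigenvalue $\kappa$ of $K$ satisfies $(\kappa-\frac12)^2\le\frac14+c$, whence

$$\|K\|_2,\ \|I-K\|_2\le1+\sqrt c\le6\sqrt{\bar c}. \tag{3.3}$$

The matrix $W$ is obtained by composing power series in $\xi,\eta$, and the Frobenius norm is submultiplicative. Hence $W-I=O(\|z\|)$ and $D_zW=O(1)$. It follows that $\mathcal T_z$ differs from $(u,v)\mapsto u+v$ by an operator of norm $O(\|z\|)$, and that $D_z\mathcal T_z=O(1)$. Together with (1.3) this proves (i).

Let $h\le2\hat h$. Then $h$, $h\|K\|_2$ and $h\|I-K\|_2$ are $O(\sqrt\alpha)$. The right side of (3.2) and its derivatives in $z$ and $h$ are therefore $O(\alpha^{3/2})$, $O(\sqrt\alpha)$ and $O(\alpha\sqrt{\bar c})$, respectively. This proves (ii).

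Consequently $\Delta=h^2(K-K^2)+O(\alpha^{3/2})=O(\alpha)$, $D_z\Delta=O(\sqrt\alpha)$ and $\partial_h\Delta=2h(K-K^2)+O(\alpha\sqrt{\bar c})$. Hence

$$\phi=c^2h^4-\alpha^2+O(\alpha^{5/2}),\qquad\partial_h\phi=4c^2h^3+O(\alpha^2\sqrt{\bar c}),\qquad D_z\phi=O(\alpha^{3/2}).$$

So $\phi<0$ on $[0,\hat h/2]$. If $c>1/25$, then $\phi(z,2\hat h)>0$ and $\partial_h\phi\ge\frac14\alpha^{3/2}\sqrt c$ on $[\hat h/2,2\hat h]$. The implicit function theorem gives (iii). □

THEOREM 3.3. *Algorithm 2.1 is well defined, $K_\tau$ is bounded on $(0,\tau_0]$, and LS($\sigma$) either stops or drives $\tau_k$ to zero at least Q-linearly. If $a=0$, it reaches $\tau_k\le\varepsilon\le\tau_0/2$ in*

$$O\Big(\big[(1-\sigma)^{-1}+\sqrt{n/\alpha}\,\big]\log(\tau_0/\varepsilon)\Big)$$

*iterations. If $X^0=S^0=\sqrt{\tau_0}\,I$ dominates both matrices of some solution, the bound holds with $n/\sqrt\alpha$ in place of $\sqrt{n/\alpha}$.*

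PROOF. Take a solution and $\rho>0$ with $\bar X\preceq\rho X^0$ and $\bar S\preceq\rho S^0$. Let

$$(E_1,E_2)=(\tau/\tau_0)\,\mathcal P_\tau(X^0-\bar X,S^0-\bar S).$$

Bounding the norm of a positive semidefinite matrix by its trace and using (2.3), we get $\|E_1\|+\|E_2\|\le(1+\rho)\zeta/\tau_0$. The pair $(K_\tau-E_1,I-K_\tau-E_2)$ lies in $\mathcal L_\tau$. By (1.3),

$$\sqrt{2c(\tau)}\le\|(K_\tau,I-K_\tau)\|\le\sqrt n+2(1+\rho)\zeta/\tau_0.$$

If $a=0$, we may use $E_1=E_2=0$ instead, and the last term disappears. For the second starting point, $\rho=1$ and $\zeta\le4n\tau_0$. All claims now follow from Lemma 3.2, which gives $1-\gamma_k\ge\min\{1-\sigma,\hat h/2\}$. □

In particular, if $a=0$ and $\sigma=1-\sqrt{\alpha/(2n)}$, then $\gamma_k=\sigma$ for all $k$. This is the classical short step algorithm.

## 4. Sufficient conditions for convergence.

The goal of this section is Theorem 4.5. We first show that the scaled problem has a limit, so that the scaled iteration is asymptotically autonomous. We then study the limit iteration.

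**The limit of the scaled problem.** Each diagonal entry $\lambda_i(\tau)$ of $\Lambda_\tau$ is asymptotic to a positive multiple of $\tau^{\kappa_i}$ for some $\kappa_i$. Since $\lambda_i$ and $\tau/\lambda_i$ are bounded, $\kappa_i\in[0,1]$. We renumber the indices so that $\kappa_1\ge\dots\ge\kappa_n$. For small $\tau$ put $H_\tau=2\tau P_\tau^{-1}P'_\tau$. Then $\operatorname{sym}H_\tau=K_\tau$.

LEMMA 4.1. *As $\tau\to0$, $\mathcal L_\tau$ tends to a monotone subspace $\mathcal L_0$, and $H_\tau$ tends to an upper triangular matrix $H$ with diagonal $(\kappa_i)$. Moreover $H_{ij}=0$ if $i\ne j$ and $\kappa_i=\kappa_j$. Define*

$$K=\operatorname{sym}H,\quad A=H-K,\quad C=K-K^2,\quad\Gamma=\operatorname{sym}(AK),$$

$$\mathcal G(U,V)=\big(\operatorname{sym}(HU),\;V-\operatorname{sym}(H^TV)\big).$$

*Then $\mathcal P_{\gamma\tau}\mathcal P_\tau^{-1}\to\gamma^{-\mathcal G}$ locally uniformly in $\gamma>0$, and*

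$$\mathcal G\mathcal L_0\subset\mathcal L_0,\qquad Y:=(\mathcal G^2-\mathcal G)e=(\Gamma-C,\,-\Gamma-C)\in\mathcal L_0. \tag{4.1}$$

PROOF. The orthogonal projector onto $\mathcal L_\tau$ is bounded and semialgebraic. So $\mathcal L_0$ exists, and it is monotone. We have

$$(H_\tau)_{ii}=\tau\lambda_i'/\lambda_i\to\kappa_i,\qquad(H_\tau)_{ij}=2(\tau\Theta_\tau^T\Theta'_\tau)_{ij}\sqrt{\lambda_j/\lambda_i}\quad(i\ne j).$$

Since $\tau\Theta'_\tau\to0$, the off-diagonal entries with $\kappa_j\ge\kappa_i$ tend to zero. The remaining entries are bounded because $K_\tau$ is, and hence they converge.

Differentiation gives $\tau\mathcal P_\tau'=-\mathcal G_\tau\mathcal P_\tau$, where $\mathcal G_\tau$ is defined like $\mathcal G$ with $H_\tau$ in place of $H$. In the variable $\log\tau$ this is a linear equation with convergent coefficients, which proves the claim on $\mathcal P_{\gamma\tau}\mathcal P_\tau^{-1}$. That operator maps $\mathcal L_\tau$ onto $\mathcal L_{\gamma\tau}$. Hence $\mathcal L_0$ is invariant under $\gamma^{-\mathcal G}$ for all $\gamma$, and so under $\mathcal G$.

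Finally, $(X_{\gamma\tau},S_{\gamma\tau})-(X_\tau,S_\tau)+(1-\gamma)\tau(X'_\tau,S'_\tau)\in\mathcal L$. Apply $\mathcal P_\tau$, let $\tau\to0$, and note that $\mathcal Ge=(K,I-K)$. This gives $\gamma^{\mathcal G}e-e+(1-\gamma)\mathcal Ge\in\mathcal L_0$. The second derivative at $\gamma=1$ is $Y$. □

**A gap for the curvature.** From now on $c=\|C\|=\lim_{\tau\to0}c(\tau)$. Monotonicity of $\mathcal L_0$ applied to $Y$, and the fact that $C$ commutes with $K$, give

$$\|\Gamma\|\le c,\qquad\langle\Gamma,C\rangle=0,\qquad\|C\pm\Gamma\|\le\sqrt2\,c. \tag{4.2}$$

THEOREM 4.2. *If (1.1) has a strictly complementary solution, then $H$ is diagonal with entries $0$ and $1$, and $c=0$. Otherwise $c>1/25$.*

PROOF. The eigenvalues of $X_\tau+S_\tau$ are $\lambda_i+\tau/\lambda_i$. By Proposition 2.2, a strictly complementary solution exists if and only if every $\kappa_i$ is 0 or 1. In that case Lemma 4.1 gives, for some $Z$,

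$$H=\begin{bmatrix}I&2Z\\0&0\end{bmatrix},\quad C=-\begin{bmatrix}ZZ^T&0\\0&Z^TZ\end{bmatrix},\quad\Gamma=\begin{bmatrix}ZZ^T&-Z/2\\-Z^T/2&-Z^TZ\end{bmatrix}.$$

Then $\|\Gamma\|\le c$ forces $Z=0$. Conversely, if $c=0$, then $\Gamma=0$ and $A$ commutes with $K$. The triangular matrix $H$ is then normal, hence diagonal, and $H=H^2$ shows that every $\kappa_i$ is 0 or 1.

It remains to exclude $0<c\le1/25$. We first show that $A$ would be small. Put $J=K-I/2$ and $T=J+A$, so that $J^2=I/4-C$. Separate the indices with $\kappa_i\ge\frac12$ from the others (either group may be empty):

$$T=\begin{bmatrix}T_1&2Z\\0&T_2\end{bmatrix},\quad J=\begin{bmatrix}J_1&Z\\Z^T&J_2\end{bmatrix},\quad A=\begin{bmatrix}A_1&Z\\-Z^T&A_2\end{bmatrix}.$$

From $\operatorname{sym}(JT)=I/4-C-\Gamma$ and (4.2) we get

$$\|\operatorname{sym}(J_1T_1)-I/4\|\le\sqrt2\,c. \tag{4.3}$$

Thus $J_1T_1+T_1^TJ_1\succ0$. In particular $T_1$ is nonsingular, so its eigenvalues are positive, and Lyapunov's theorem gives $J_1\succ0$.

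If $x$ is a unit eigenvector of $J_1$ with eigenvalue $j$, then $x^TJ_1T_1x=j^2$. By (4.3), the eigenvalues of $J_1$ satisfy $\sum(j^2-\frac14)^2\le2c^2$. Hence $J_1\succeq0.43I$ and $\|J_1-I/2\|\le\sqrt2\,c/0.93\le1.53c$. Since $T_1$ is triangular, the off-diagonal entries of $A_1$ and $J_1$ agree up to sign. Therefore $\|A_1\|\le1.53c$. The same argument applied to $\operatorname{sym}(TJ)=I/4-C+\Gamma$ gives $J_2\preceq-0.43I$ and $\|A_2\|\le1.53c$.

The off-diagonal block of $2\Gamma=AJ-JA$ is $A_1Z-ZA_2+ZJ_2-J_1Z$. Its norm is at most $\sqrt2\,c$, and its inner product with $Z$ is at most $-0.86\|Z\|^2$. So $\|Z\|\le1.65c$, and

$$\|A\|_2\le3.2c\le0.128.$$

Now let $(U,V)=\mathcal GY-Y/2$, which belongs to $\mathcal L_0$. Using $\operatorname{sym}(J\Gamma)=\frac14(AJ^2-J^2A)=-\frac12\operatorname{sym}(AC)$, we find

$$U+V=-3\operatorname{sym}(AC),\qquad U-V=2\operatorname{sym}(A\Gamma)-2JC.$$

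Monotonicity means $\|U-V\|\le\|U+V\|$. Hence $\|JC\|\le\frac52\|A\|_2\,c\le0.32c$. But $J^2\succeq0.21I$ gives $\|JC\|\ge0.45c$, a contradiction. □

**The limit iteration.** Let $y(z,h)$, $\hat h$ and, when $c>0$, $\bar h(z)$ be given by Lemma 3.2 for the data $\mathcal L_0$, $K$. Define

$$\Phi(z,h)=(1-h)^{-\mathcal G}\big(e-h\mathcal Ge+y(z,h)\big)-e=\beta(h)+(1-h)^{-\mathcal G}y(z,h). \tag{4.4}$$

Here $\beta(h)=(1-h)^{-\mathcal G}(e-h\mathcal Ge)-e$ satisfies

$$\beta(0)=0,\qquad\beta'(h)=-\frac h{1-h}\,(1-h)^{-\mathcal G}Y. \tag{4.5}$$

The derivative of $\Phi$ in $h$ involves the skew part $A$, which we have not bounded in terms of $c$ when $c>1/25$. To keep the constants independent of $n$, we estimate $\mathcal Gz$ together with $z$.

LEMMA 4.3. *If $c>1/25$, $\|z\|\le2\alpha$ and $0\le h\le2\hat h$, then*

$$D_z\Phi=O(\sqrt\alpha),\qquad\|\mathcal G\Phi\|+\|\partial_h\Phi\|\le O(\sqrt\alpha)\big(\|\mathcal Gz\|+\sqrt c\,\big).$$

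PROOF. Write $\mathcal G=\mathcal K+\mathcal A$, where

$$\mathcal K(U,V)=\big(\operatorname{sym}(KU),\operatorname{sym}((I-K)V)\big),\qquad\mathcal A(U,V)=\big(\operatorname{sym}(AU),\operatorname{sym}(AV)\big).$$

The operator $\mathcal A$ is skew-adjoint, and $\mathcal K$ has norm at most $6\sqrt c$ by (3.3). So the norm of $(1-h)^{-\mathcal G}$ is at most $(1-h)^{-6\sqrt c}\le2$. The first claim follows from Lemma 3.2(ii).

By (4.2), $\|Y\|\le2c$. From (4.5), $\beta'=O(hc)=O(\sqrt{\alpha c})$, and integration by parts gives

$$\mathcal G\beta(h)=-h(1-h)^{-\mathcal G}Y+\int_0^h(1-s)^{-\mathcal G}Y\,ds=O(\sqrt{\alpha c}).$$

Next, the matrix identity (3.2) remains true when $u,v,\xi,\eta,K$ are all conjugated by the orthogonal matrix $\exp(sA/2)$. At $s=0$ the derivatives of $y,z,K$ are $\mathcal Ay,\mathcal Az,\Gamma$. Both sides of (3.2) have partial derivative $O(\sqrt\alpha)$ in $z$, and the right side has partial derivative $O(h\alpha)$ in $K$. Hence

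$$\|\mathcal T_z\mathcal Ay\|\le O(\sqrt\alpha)\|\mathcal Az\|+O(\alpha^{3/2}\sqrt c).$$

Since $\mathcal Ky=O(\alpha^{3/2}\sqrt c)$ and $\mathcal Kz=O(\alpha\sqrt c)$, the same inequality holds with $\mathcal G$ in place of $\mathcal A$. Now $\mathcal Gy\in\mathcal L_0$ by (4.1), so Lemma 3.2(i) gives

$$\|\mathcal Gy\|\le O(\sqrt\alpha)\|\mathcal Gz\|+O(\alpha^{3/2}\sqrt c).$$

It remains to insert these bounds and $\partial_hy=O(\alpha\sqrt c)$ into

$$\mathcal G\Phi=\mathcal G\beta+(1-h)^{-\mathcal G}\mathcal Gy,\qquad\partial_h\Phi=\beta'+(1-h)^{-\mathcal G}\Big(\frac{\mathcal Gy}{1-h}+\partial_hy\Big).\qquad\square$$

Under strict complementarity the relevant quantity is

$$m(\gamma)=\frac{1-\gamma}{2\sqrt\gamma}.$$

This function is convex and decreasing, with $m(\gamma_*)=1$ and $m(1)=0$.

LEMMA 4.4. *Let $c=0$, $B=\{i:\kappa_i=0\}$ and $N=\{i:\kappa_i=1\}$. For $z\in\mathcal L_0$, $\|z\|\le2\alpha$ and $\gamma\in[\gamma_*/2,1]$,*

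$$\Phi(z,1-\gamma)=(1-\gamma)\gamma^{-\mathcal G}(z-\mathcal Gz)+O(\|z\|^2).$$

*The linear term multiplies $\xi_{BB},\eta_{NN}$ by $1-\gamma$, multiplies $\xi_{BN},\eta_{BN}$ by $m(\gamma)$, and annihilates $\xi_{NN},\eta_{BB}$.*

PROOF. Here $H=K$ is the coordinate projection onto $N$, and $\beta=0$. On the three groups of blocks just listed, $\mathcal G$ is multiplication by $0$, $\frac12$ and $1$. Equation (3.2) gives

$$u+v=h\operatorname{sym}\big(\xi(I-K)+K\eta\big)+O(\|z\|^2).$$

The leading term is the sum of the two components of $h(z-\mathcal Gz)\in\mathcal L_0$. By (1.3), $y=h(z-\mathcal Gz)+O(\|z\|^2)$. □

For an LCP the blocks $\xi_{BN},\eta_{BN}$ vanish, so $\gamma_*$ plays no role there.

THEOREM 4.5. *There is an absolute constant $\alpha_0>0$ with the following property. Let (1.1) be solvable, and consider an infinite run of Algorithm 2.1 with $\tau_k\to0$.*

(i) *Suppose that there is no strictly complementary solution, that $\alpha\le\alpha_0$, and that $\gamma_k-\max\{\sigma,\bar\gamma_k\}\to0$ for some $\sigma\in[0,1)$. Then $(X^k,S^k)$ converges to a maximally complementary solution. Also $\gamma_k$ converges, and*

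$$\lim\gamma_k=\max\big\{\sigma,\;1-\sqrt{\alpha/c}\,(1+O(\sqrt\alpha))\big\}.$$

(ii) *Suppose that there is a strictly complementary solution, that $\gamma_k\ge\sigma>\gamma_*$ for all large $k$, and that $\alpha\le\alpha_0(\sigma-\gamma_*)$. Then $(X^k,S^k)\to(X^*,S^*)$.*

PROOF. Let $z_k=(\xi_k,\eta_k)=\mathcal P_{\tau_k}(X^k,S^k)-e$. By Lemma 3.1, the set $\Omega$ of accumulation points of $\{z_k\}$ is a nonempty compact subset of the ball of radius $2\alpha$ in $\mathcal L_0$. In both cases $\gamma_k$ is eventually bounded away from zero; in case (i) this follows from Theorem 4.2 and Lemma 3.2(iii).

If $z_k\to z$ and $1-\gamma_k\to h$ along a subsequence, then $z_{k+1}\to\Phi(z,h)$ along it, by (3.1) and Lemma 4.1. Passing to predecessors, we see that every point of $\Omega$ has the form $\Phi(z,h)$ for such a limit $(z,h)$, with $z\in\Omega$.

In case (i), Lemma 3.2(iii) shows that $h=h(z):=\min\{1-\sigma,\bar h(z)\}$. Let $\rho=\max_\Omega\|\mathcal Gz\|$. Lemma 4.3 gives $\rho\le O(\sqrt\alpha)(\rho+\sqrt c)$, so $\rho\le\sqrt c$. Hence $\partial_h\Phi=O(\sqrt{\alpha c})$ on $\Omega\times[0,2\hat h]$. The function $h(\cdot)$ has Lipschitz constant $O(1/\sqrt c)$. Thus for $z,z'\in\Omega$,

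$$\|\Phi(z,h(z))-\Phi(z',h(z'))\|\le O(\sqrt\alpha)\|z-z'\|+O(\sqrt{\alpha c})\,|h(z)-h(z')|\le O(\sqrt\alpha)\|z-z'\|.$$

Therefore $\operatorname{diam}\Omega\le\frac12\operatorname{diam}\Omega$, and $z_k$ converges. The statement on $\gamma_k$ follows from Lemma 3.2(iii).

In case (ii), both $1-\gamma$ and $m(\gamma)$ are at most $1-(\sigma-\gamma_*)$ for $\gamma\in[\sigma,1]$. By Lemma 4.4,

$$\max_\Omega\|z\|\le\big(1-(\sigma-\gamma_*)+O(\alpha)\big)\max_\Omega\|z\|.$$

Hence $z_k\to0$.

Finally, put $\tilde P_\tau=\sqrt\tau P_\tau^{-T}$. Then

$$X^k=P_{\tau_k}(I+\xi_k)P_{\tau_k}^T,\qquad S^k=\tilde P_{\tau_k}(I+\eta_k)\tilde P_{\tau_k}^T.$$

The semialgebraic matrices $P_\tau$ and $\tilde P_\tau$ are bounded, being factors of $X_\tau$ and $S_\tau$, so they converge. Thus $(X^k,S^k)$ converges to a solution. Its two matrices have the ranks of $X^*$ and $S^*$, and in case (ii) they equal $X^*$ and $S^*$. □

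COROLLARY 4.6. *If $\gamma_*<\sigma<1$ and $\alpha\le\alpha_0(\sigma-\gamma_*)$, the iterates of LS($\sigma$) converge on every solvable problem (1.1), from every starting point in $\mathcal N_\alpha$. If $\alpha\le\alpha_0$, those of LS(0) converge on every solvable problem without a strictly complementary solution.*

PROOF. Combine Theorems 3.3 and 4.5. □

Part (i) of the theorem also shows that without strict complementarity the rate of $\tau_k$ is exactly linear. For LCPs the loss of superlinear convergence in this case was found by Monteiro and Wright (1994).

## 5. Divergence of the largest step algorithm.

Let $\mathbb S$ have the two blocks $\{1,2,3\}$ and $\{4,5,6\}$, and consider the SDP

$$\begin{aligned}\min\ &X_{33}+X_{55}+X_{66}\\ \text{subject to }\ &X_{11}+X_{22}+X_{44}=3,\\ &X_{13}+3X_{45}=0,\quad X_{23}+3X_{46}=0,\quad X\succeq0.\end{aligned} \tag{5.1}$$

Put $B=\{1,2,4\}$ and $N=\{3,5,6\}$. The dual slacks are the matrices of $\mathbb S$ with $S_{BB}$ a multiple of $I$, $S_{NN}=I$, $S_{45}=3S_{13}$ and $S_{46}=3S_{23}$. We use feasible starting points. The central path is

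$$X_\tau=\operatorname{diag}(1,1,\tau,1,\tau,\tau),\qquad S_\tau=\operatorname{diag}(\tau,\tau,1,\tau,1,1).$$

So both problems are strictly feasible and the end point is strictly complementary.

**Expansion of the step.** With $P_\tau=X_\tau^{1/2}$ the scaled data do not depend on $\tau$, and the scaled iteration is exactly $z^+=\Phi(z,1-\gamma)$. Ordering the indices as $(B,N)$, a scaled feasible point is

$$X=\begin{bmatrix}I+\xi_B&p\\p^T&I+\xi_N\end{bmatrix},\qquad S=\begin{bmatrix}(1+s)I&q\\q^T&I\end{bmatrix},\qquad\operatorname{tr}\xi_B=0.$$

The matrix $p$ is block diagonal, with a column $p_1=(X_{13},X_{23})^T$ and a row $p_2=(X_{45},X_{46})$ as its blocks, and similarly for $q$. Identifying $\mathbb R^2$ with $\mathbb C$, the constraints say that

$$(q_1,q_2)=(\omega,3\omega),\qquad(p_1,p_2)=(3\chi,-\chi),\qquad\omega,\chi\in\mathbb C.$$

Hence $w=p+q$ determines $p$ and $q$. We use $w$ and $d=(\xi_B,\xi_N,s)$ as coordinates.

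The step is analytic in $(w,d,\gamma)$. Conjugation by $\operatorname{diag}(I,-I)$ preserves the problem, so $w^+$ is odd in $w$, while $d^+$ and $\delta^2$ are even. Let $w=O(\alpha)$, $d=O(\alpha^2)$ and $\gamma\in[\gamma_*/2,1]$. Then Lemma 4.4 and Taylor's formula give

$$\begin{aligned}w^+&=m(\gamma)w+\mathcal B_\gamma(w,d)+\mathcal C_\gamma(w)+O(\alpha^5),\\ d^+&=L_\gamma d+\mathcal Q_\gamma(w)+O(\alpha^4),\\ \delta^2&=2\|w\|^2+O(\alpha^4).\end{aligned} \tag{5.2}$$

Here $L_\gamma d=((1-\gamma)\xi_B,0,0)$. The maps $\mathcal B_\gamma$, $\mathcal Q_\gamma$, $\mathcal C_\gamma$ are bilinear, quadratic and cubic, and they are smooth in $\gamma$. Define

$$d_*(w)=(I-L_{\gamma_*})^{-1}\mathcal Q_{\gamma_*}(w),\qquad F(w)=\mathcal B_{\gamma_*}(w,d_*(w))+\mathcal C_{\gamma_*}(w).$$

The largest step rule will force $m(\gamma)\approx1$. Then $d$ follows $d_*(w)$, and the direction of $w$ drifts according to $F$. Put $g=\sqrt{\gamma_*}=\sqrt2-1$, so that $\gamma_*+2g=1$.

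LEMMA 5.1. *Let $\vartheta=tw-q$. For $d=d_*(w)$, the matrices $D=\xi_B+sI$ and $\xi_N$ are*

$$D=\operatorname{sym}(pq^T-w\vartheta^T/g),\qquad\xi_N=\operatorname{sym}(p^Tq+w^T\vartheta/g). \tag{5.3}$$

*Moreover*

$$\begin{aligned}2gF={}&-(1-t)\big(wq^Tq+\gamma_*qq^Tw+2g\,qw^Tq\big)\\&-t\big(pp^Tw+\gamma_*wp^Tp+2g\,pw^Tp\big)+2t(1-t)\,ww^Tw.\end{aligned} \tag{5.4}$$

PROOF. Take $\gamma=\gamma_*$ and $d=d_*(w)$, and omit terms of order four in $w$. Then $d^+=d$, $p^+=p+\hat p$ and $q^+=q+\hat q$, where $\hat p,\hat q$ are cubic and $\hat p+\hat q=F$. In the scaling of the current point, the new point is

$$X^+=\begin{bmatrix}I+\xi_B&gp^+\\g(p^+)^T&\gamma_*(I+\xi_N)\end{bmatrix},\qquad S^+=\begin{bmatrix}\gamma_*(1+s)I&gq^+\\g(q^+)^T&I\end{bmatrix}.$$

The blocks of $M=X^+S+XS^+-XS-\gamma_*I$ are

$$\begin{aligned}M_{BB}&=\gamma_*(D-pq^T),&M_{BN}&=g(w+\xi_Bq+F),\\M_{NN}&=\gamma_*(\xi_N-p^Tq),&M_{NB}^T&=-g(w+sp+q\xi_N-F).\end{aligned}$$

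Since $M=O(\|w\|)$, we need $W$ only to second order. To that order,

$$W=tX+(1-t)S^{-1}-\tfrac12t(1-t)(X-S^{-1})^2,$$

so that $W_{BN}=\vartheta$ and

$$\begin{aligned}W_{BB}&=I+t\xi_B+(1-t)(qq^T-sI)-\tfrac12t(1-t)ww^T,\\W_{NN}&=I+t\xi_N+(1-t)q^Tq-\tfrac12t(1-t)w^Tw.\end{aligned}$$

The diagonal blocks of $\operatorname{sym}(MW)=0$ give (5.3). The off-diagonal block is

$$M_{BB}\vartheta+M_{BN}W_{NN}+W_{BB}M_{NB}^T+\vartheta M_{NN}^T=0,$$

which reduces to

$$2F=(1-g)D\vartheta-(1+g)\vartheta\xi_N+g(pq^T\vartheta+\vartheta q^Tp)+(1-t)(qq^Tw-wq^Tq).$$

After substitution of (5.3), the right side is a quadratic polynomial in $t$ with leading coefficient $-2ww^Tw/g$. Using $1/g=2+g$, its values at $t=0$ and $t=1$ are

$$-(wq^Tq/g+g\,qq^Tw+2qw^Tq)\quad\text{and}\quad-(pp^Tw/g+g\,wp^Tp+2pw^Tp).$$

These three data determine the polynomial and give (5.4). □

**A stable rotation.** In complex notation, (5.4) shows that $F=(F_1,F_2)$ satisfies $F(\lambda w)=|\lambda|^2\lambda F(w)$ for $\lambda\in\mathbb C$. We may therefore describe it in terms of $r=\chi/\omega=r_1+ir_2$. At $\omega=1$, that is, at $(w_1,w_2)=(1+3r,\,3-r)$, put

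$$E_t(r)=g(F_1+3F_2),\qquad G_t(r)=g(F_1w_2-F_2w_1).$$

Since $\omega=(w_1+3w_2)/10$ and $\chi=(3w_1-w_2)/10$, the equation $\dot w=F(w)$ reads

$$\dot\omega=\epsilon\,\omega E_t(r),\qquad\dot r=\epsilon\,G_t(r),\qquad\epsilon=|\omega|^2/(10g). \tag{5.5}$$

LEMMA 5.2. *For each $t\in\{0,\frac12,1\}$, $G_t$ has a nonreal zero $r_*$ such that $\operatorname{Im}E_t(r_*)\ne0$ and both eigenvalues of the real Jacobian $DG_t(r_*)$ have negative real part.*

PROOF. Put $\mu=\frac32(9\gamma_*-1)\approx0.82$ and $\nu=\frac92(1+\gamma_*)\approx5.27$. Note that at a zero of $G_t$, with $\omega=1$, we have $10gF=E_tw$.

*The case $t=0$.* Formula (5.4), applied to the column and to the row, gives

$$gF_1=-(1+3r_1)-\tfrac32ir_2,\qquad gF_2=-9(3-r_1)+\tfrac92\gamma_*ir_2.$$

Therefore $E_0=-82+24r_1+i\mu r_2$ and

$$G_0=\mu r_2^2-8(3r_1+1)(r_1-3)+ir_2\big(82-\nu-(24+\mu)r_1\big).$$

Take

$$r_1=\frac{82-\nu}{24+\mu}=\frac{155-9\gamma_*}{45+27\gamma_*}.$$

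Then $r_1>3$, because $\gamma_*<2/9$. Choose $r_2>0$ with $\mu r_2^2=8(3r_1+1)(r_1-3)$. This gives a zero of $G_0$ with $\operatorname{Im}E_0>0$. The Jacobian there is

$$\begin{bmatrix}64-48r_1&2\mu r_2\\-(24+\mu)r_2&0\end{bmatrix},$$

which has negative trace and positive determinant.

*The case $t=1$.* Consider the substitution $(w_1,w_2)\mapsto(-w_2,w_1)$. It sends $(\omega,\chi)$ to $(\chi,-\omega)$, and the new $q$ is $(-p_2,p_1)$. By (5.4) it carries the field for $t=1$ into the field for $t=0$. Hence

$$G_1(r)=|r|^2r^2G_0(-1/r).$$

Up to a positive factor, $G_1$ is the image of $G_0$ under $r\mapsto-1/r$. The image of the zero found above is thus a stable zero of $G_1$, and there $F$ is again a nonreal multiple of $w$.

*The case $t=\frac12$.* By (5.4), $G_{1/2}=\frac12(G_0+G_1)+\frac14(|w_1|^2-|w_2|^2)w_1w_2$, that is,

$$G_{1/2}(r)=\tfrac12\big[G_0(r)+|r|^2r^2G_0(-1/r)\big]+(2|r|^2-2+3r_1)(1+3r)(3-r).$$

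Both terms vanish at $r_*=i$. For $r=i+\rho$ with $\rho=\rho_1+i\rho_2$, we have to first order $-1/r=i-\rho$ and $|r|^2r^2=-(1+4\rho_2-2i\rho_1)$, and the last term is $(3\rho_1+4\rho_2)(6+8i)$. Also

$$G_0(i)=24+\mu+i(82-\nu),\qquad DG_0(i)=\begin{bmatrix}64&2\mu\\-24-\mu&82-\nu\end{bmatrix}.$$

It follows that

$$DG_{1/2}(i)=\begin{bmatrix}\nu-18&-48\\0&\nu-82\end{bmatrix}+\begin{bmatrix}18&24\\24&32\end{bmatrix}=\begin{bmatrix}\nu&-24\\24&\nu-50\end{bmatrix}.$$

The trace is negative and the determinant $\nu^2-50\nu+576$ is positive. Finally, at $r=i$ we have $w_1=1+3i$ and

$$gF_1=\tfrac52w_1-\tfrac12\big(1+\tfrac92\gamma_*+\tfrac{57}2i\big).$$

Hence $\operatorname{Im}E_{1/2}(i)=\operatorname{Im}(10gF_1/w_1)=(\mu-24)/2\ne0$. □

THEOREM 5.3. *Let the direction be NT, HKM or dual HKM, and let $0\le\sigma<\gamma_*$. There is $\alpha_1>0$ with the following property. For every $\alpha\in(0,\alpha_1]$ and $\tau_0>0$, there is a nonempty relatively open set of feasible pairs $(X^0,S^0)$ of (5.1), with $(X^0,S^0,\tau_0)\in\mathcal N_\alpha$, from which LS($\sigma$) generates a sequence $\{X^k\}$ that does not converge. Along these runs $\tau_{k+1}/\tau_k=\gamma_*+O(\alpha^2)$ for all $k$.*

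PROOF. We first identify a quantity that detects the phase of $\omega$. On symmetric $2\times2$ matrices consider $\ell(U)=U_{11}-U_{22}+2iU_{12}$. It vanishes at $I$ and sends $\operatorname{sym}(uv^T)$ to the complex product $uv$. We apply it to the leading $2\times2$ block of $X$, which the scaling leaves unchanged. By (5.3), if $d=d_*(w)+O(\alpha^3)$, then

$$\ell(X)=\omega^2f(r)+O(\alpha^3),\qquad gf(r)=-t(3r)^2+(g+1-2t)\,3r+1-t. \tag{5.6}$$

The polynomial $f$ is nonzero and has only real zeros. So $f(r_*)\ne0$.

By Lemma 5.2 and Lyapunov's theorem, there are a Euclidean norm $|\cdot|_*$, a closed ball $\mathcal D$ around $r_*$ in this norm, and $c_1>0$ such that

$$|r+\epsilon G_t(r)-r_*|_*\le(1-c_1\epsilon)|r-r_*|_* \tag{5.7}$$

for all $r\in\mathcal D$ and all small $\epsilon\ge0$. We take $\mathcal D$ so small that on it $\operatorname{Im}E_t$ does not vanish and $|f-f(r_*)|\le|f(r_*)|/2$.

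Let $\mathcal U$ be the set of scaled feasible positive definite points with

$$\alpha-\alpha^3\le\delta\le\alpha,\qquad\|d-d_*(w)\|\le\alpha^3,\qquad\omega\ne0,\qquad r\in\mathcal D.$$

For small $\alpha$ it has interior points: take $r=r_*$ and $d=d_*(w)$, and adjust $|\omega|$. We claim that the algorithm maps $\mathcal U$ into itself.

On $\mathcal U$ we have $w=O(\alpha)$ by Lemma 3.1, and hence $d=O(\alpha^2)$. By (5.2), $2\|w\|^2=\alpha^2+O(\alpha^4)$. Thus the number $\epsilon$ in (5.5) lies between two fixed positive multiples of $\alpha^2$. For $\gamma\in[\gamma_*/2,1]$ the new point is positive definite, and by (5.2) its squared proximity is $m(\gamma)^2\alpha^2+O(\alpha^4)$. Since $m(\gamma_*)=1$ and $m'<0$,

$$\bar\gamma=\gamma_*+O(\alpha^2)>\sigma$$

for small $\alpha$. The algorithm therefore takes $\gamma=\bar\gamma$, and the new proximity equals $\alpha$.

Now $m(\gamma)=1+O(\alpha^2)$, and (5.2) gives $w^+=m(\gamma)w+F(w)+O(\alpha^4)=w+O(\alpha^3)$. Consequently

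$$d^+-d_*(w^+)=L_{\gamma_*}\big(d-d_*(w)\big)+O(\alpha^4),$$

which has norm at most $(1-\gamma_*)\alpha^3+O(\alpha^4)\le\alpha^3$. In the coordinates of (5.5),

$$r^+=r+\epsilon G_t(r)+O(\alpha^3),\qquad\omega^+=\omega\big(m(\gamma)+\epsilon E_t(r)+O(\alpha^3)\big). \tag{5.8}$$

The radius of $\mathcal D$ is fixed and $\epsilon$ has order $\alpha^2$, so (5.7) gives $r^+\in\mathcal D$. This proves the claim.

Start the algorithm in $\mathcal U$. Since $m(\gamma)$ is real, (5.8) shows that each step changes $\arg\omega$ by $\epsilon\operatorname{Im}E_t(r)+O(\alpha^3)$. These changes have constant sign, and their size lies between two fixed positive multiples of $\alpha^2$. Hence $\omega_k^2$ comes within an angle $O(\alpha^2)$ of the positive real axis infinitely often, and likewise of the negative real axis. By (5.6), there is $c_2>0$ such that $\operatorname{Re}\big(\ell(X^k)/f(r_*)\big)$ is infinitely often greater than $c_2\alpha^2$ and infinitely often less than $-c_2\alpha^2$. So $\{X^k\}$ does not converge. □

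These runs stay in a small neighborhood of the path of a strictly complementary problem, and $\tau_k$ tends to zero linearly but not superlinearly. Thus neither Theorem 4.13 nor Theorem 5.1 of Bonnans and Potra (1997) extends to SDP with these directions, and the constant $\gamma_*$ in Corollary 4.6 is the smallest possible. We have not computed a value for $\alpha_0$. The case $\sigma=\gamma_*$ under strict complementarity, wide neighborhoods and predictor-corrector methods are not covered by our results.

## References

Basu, S., A. Mohammad-Nezhad (2023). On the complexity of analyticity in semi-definite optimization. arXiv:2301.06257.

Bochnak, J., M. Coste, M.-F. Roy (1998). *Real Algebraic Geometry.* Springer, Berlin.

Bonnans, J. F., C. C. Gonzaga (1996). Convergence of interior point algorithms for the monotone linear complementarity problem. *Math. Oper. Res.* **21** 1–25.

——, F. A. Potra (1997). On the convergence of the iteration sequence of infeasible path following algorithms for linear complementarity problems. *Math. Oper. Res.* **22** 378–407.

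Gonzaga, C. C. (1997). The largest step path following algorithm for monotone linear complementarity problems. *Math. Programming* **76** 309–332.

——, R. A. Tapia (1997). On the convergence of the Mizuno–Todd–Ye algorithm to the analytic center of the solution set. *SIAM J. Optim.* **7** 47–65.

Halická, M., E. de Klerk, C. Roos (2002). On the convergence of the central path in semidefinite optimization. *SIAM J. Optim.* **12** 1090–1099.

Helmberg, C., F. Rendl, R. J. Vanderbei, H. Wolkowicz (1996). An interior-point method for semidefinite programming. *SIAM J. Optim.* **6** 342–361.

Kojima, M., M. Shida, S. Shindoh (1998). Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs. *Math. Programming* **80** 129–160.

——, S. Shindoh, S. Hara (1997). Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM J. Optim.* **7** 86–125.

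Luo, Z.-Q., J. F. Sturm, S. Zhang (1998). Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. *SIAM J. Optim.* **8** 59–81.

McShane, K. A. (1994). Superlinearly convergent $O(\sqrt nL)$-iteration interior-point algorithms for linear programming and the monotone linear complementarity problem. *SIAM J. Optim.* **4** 247–261.

Mohammad-Nezhad, A., P. Sampourmahani, T. Terlaky (2026). Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080.

Monteiro, R. D. C. (1997). Primal-dual path-following algorithms for semidefinite programming. *SIAM J. Optim.* **7** 663–678.

——, S. J. Wright (1994). Local convergence of interior-point algorithms for degenerate monotone LCP. *Comput. Optim. Appl.* **3** 131–155.

——, Y. Zhang (1998). A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. *Math. Programming* **81** 281–299.

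Nesterov, Yu. E., M. J. Todd (1998). Primal-dual interior-point methods for self-scaled cones. *SIAM J. Optim.* **8** 324–364.

Preiß, M., J. Stoer (2004). Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems. *Math. Programming* **99** 499–520.

Sim, C.-K., G. Zhao (2007). Underlying paths in interior point methods for the monotone semidefinite linear complementarity problem. *Math. Programming* **110** 475–499.

Sonnevend, G., J. Stoer, G. Zhao (1991). On the complexity of following the central path of linear programs by linear extrapolation II. *Math. Programming* **52** 527–553.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press, Cambridge.
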